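# Estimation of Treatment Effects for Heterogeneous Matched Pairs When Every Cut-off Is Used

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary responses in matched pairs are often obtained by cutting a rounded measurement at one arbitrary level. We ask what the probit model can deliver when all cut-offs are used and nothing is assumed about the group effects. The treatment effect is then identified, but it cannot be estimated at the rate $n^{-1/2}$. If the error standard deviation is $\sigma$ rounding units, the minimax rate is $n^{-\gamma+o(1)}$ with $\gamma=16\pi^2\sigma^4/(1+32\pi^2\sigma^4)$, whether or not $\sigma$ is known. We also find the exact exponent for estimating $\sigma$, and the exact exponent for the treatment effect with continuous covariates, which lies strictly between $1/3$ and $1/2$. A single estimator attains all three.

## 1 Introduction

Matched subjects share an unobserved group effect, and in a nonlinear model it cannot be differenced away. Wang, Gao and Tang (2017) studied the probit model
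$$
Y^A=I(\beta'x^A+\lambda D+\tau+\epsilon^A>0),\qquad Y^B=I(\beta'x^B+\lambda(1-D)+\tau+\epsilon^B>0), \tag{1}
$$
where $D$ is the treatment status of subject $A$, $\lambda$ is the treatment effect and $\tau$ is the group effect. Following Gao, Bergsma and Yao (2017), they computed a conditional likelihood as if $\tau$ had a flat density. Their estimator is consistent when the scale of $\tau$ grows suitably with the sample size.

Both of their applications start from integer-valued responses, which are cut at 16 µg/dl and at 12 weeks. Moving the cut-off only shifts $\tau$. Pooling over all integer cut-offs therefore spreads $\tau$ over the whole line, and appears to supply the flat density for free. Does the use of every cut-off remove the need for assumptions on $\tau$?

Knowing the binary responses at all cut-offs is the same as observing
$$
Y_i^A=\lfloor\beta'x_i^A+\lambda D_i+\tau_i+\sigma\epsilon_i^A\rfloor,\qquad Y_i^B=\lfloor\beta'x_i^B+\lambda(1-D_i)+\tau_i+\sigma\epsilon_i^B\rfloor \tag{2}
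$$
for $i=1,\dots,n$. The unit is now the distance between cut-offs, so $\sigma$ is an unknown parameter. Model (2) is also the paired-sample problem of Neyman and Scott (1948) with rounded observations.

For logistic errors the answer is known. Baetschmann *et al.* (2015) and Muris (2017) combined conditional likelihoods over cut-offs and obtained root-$n$ estimators. Abrevaya and Muris (2020), whose setting is the closest to ours, did so for interval-censored responses with known cut-offs. For other error laws, they and Botosaru *et al.* (2021) used the median argument of Manski (1987). That argument needs a continuous covariate and leads to estimators of cube-root type (Kim and Pollard, 1990). For a single cut-off, Chamberlain (2010) showed that root-$n$ estimation singles out the logistic law.

The Fourier expansion of rounding bias is classical (Schneeweiss *et al.*, 2010). Moment conditions that remove group effects exactly or approximately were developed by Bonhomme (2012), Dhaene and Weidner (2023) and Beyhum *et al.* (2026). Their approximations improve as the groups get larger, whereas our groups always have size two. We know of no earlier determination of the optimal rate in (2).

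In this article we determine that rate up to a factor $\exp(C\sqrt{\log n})$. Put $\rho=1/(8\pi^2\sigma^4)$ and
$$
\gamma_1=\frac1{2+\rho/2},\qquad \gamma_2=\frac1{2+2\rho},\qquad \gamma_3=\frac1{2+\rho/(1+\sqrt{1+\rho^2})}. \tag{3}
$$
The minimax exponent is $\gamma_1$ for $\lambda$ and $\gamma_2$ for $\sigma$. It rises to $\gamma_3$ for $\lambda$ when continuous covariates carry the mean within-pair difference across integer values. Section 2 gives the estimator and the theorems, Section 3 gives numerical values, and Section 4 concludes. Proofs are in the Appendix.

## 2 Probit Model and Estimator

Let $\beta\in\mathbb R^k$, $\theta=(\beta',\lambda)'$ and $z_i=((x_i^A-x_i^B)',\,2D_i-1)'$. The case $k=0$ is allowed.

**Assumption 1.** The vectors $(x_i^A,x_i^B,D_i)$ are bounded and i.i.d., and $E(z_iz_i')$ is positive definite. The errors are i.i.d. $N(0,1)$ and independent of all covariates, treatments and group effects. The parameter $(\theta,\sigma)$ lies in a compact set $\Theta\times[\sigma_1,\sigma_2]$ with $\sigma_1>0$.

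The $\tau_i$ may be constants, or random with any dependence on the covariates. Throughout,
$$
v=2\sigma^2,\qquad a=\pi^2\sigma^2,\qquad b=1/(8\sigma^2),\qquad\text{so that }\rho=b/a .
$$

Consider one pair, given its covariates. The difference $\Delta$ of the two unrounded responses is $N(\delta,v)$ with $\delta=\theta'z$. It is independent of their average $\bar X=m+N(0,\sigma^2/2)$, where $m=\tau+\{\beta'(x^A+x^B)+\lambda\}/2$. Let $\mu$ be the law of $m$ modulo 1. By the Fourier series of the wrapped normal density, $U=2\,\mathrm{dist}(\bar X,\mathbb Z)$ has density
$$
g(u)=1+2\sum_{l\ge1}e^{-al^2}\mu_l\cos(\pi lu)\quad(0\le u\le1),\qquad \mu_l=\int\cos(2\pi lm)\,d\mu(m). \tag{4}
$$
As a mixture of wrapped normal densities, $g$ is bounded and bounded away from zero, uniformly in $\mu$.

For fixed $\bar X$, the observed difference
$$
R=Y^A-Y^B=\lfloor\bar X+\Delta/2\rfloor-\lfloor\bar X-\Delta/2\rfloor
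$$
vanishes at $\Delta=0$ and increases by one at each point of $2\mathbb Z\pm U$. Hence, for every integer $j$,
$$
P(R>-2j)=J(2j+\delta),\quad P(R<2j)=J(2j-\delta),\quad J(x)=\int_0^1\Phi\Big(\frac{x-u}{\sqrt v}\Big)g(u)\,du. \tag{5}
$$
We denote this law of $R$ by $P(\delta,\sigma,\mu)$.

Summing the log-likelihood of Wang *et al.* (2017) over all cut-offs gives $\sum_i\{R_i^+\log p_i+R_i^-\log(1-p_i)\}$, where their $p_i$ equals $E\Delta_i^+/E|\Delta_i|$. If $g\equiv1$, then $ER^\pm=E\Delta^\pm$ and the pooled score is unbiased. Pooling thus removes everything about the group effect except the periodic terms in (4). These terms matter: they give
$$
ER=\delta+\sum_{l\ge1}\frac{2\mu_l}{\pi l}e^{-2al^2}\sin(\pi l\delta),
$$
so the mean difference is in general inconsistent.

Nevertheless, the law of $R$ determines the parameters. We use the Hellinger distance $\{\sum_d(\sqrt{P(d)}-\sqrt{\tilde P(d)})^2\}^{1/2}$.

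**Theorem 1.** (Identification) The law $P(\delta,\sigma,\mu)$ determines $(\delta,\sigma)$. Moreover, let $\delta,\tilde\delta$ lie in a fixed compact interval and let $\sigma,\tilde\sigma\in[\sigma_1,\sigma_2]$. If the Hellinger distance between $P(\delta,\sigma,\mu)$ and $P(\tilde\delta,\tilde\sigma,\tilde\mu)$ is at most $H\in(0,1/2]$, then
$$
|\delta-\tilde\delta|\le H^{2\gamma_1}e^{C\sqrt{\log(1/H)}},\qquad|\sigma-\tilde\sigma|\le H^{2\gamma_2}e^{C\sqrt{\log(1/H)}},
$$
where $C$ depends only on the two intervals.

Without covariates, this gives an estimator with no tuning constant. Choose $(\lambda,\sigma,\mu)$ to minimize the Hellinger distance between $P(\lambda,\sigma,\mu)$ and the empirical law of the $(2D_i-1)R_i$. Given the treatments and group effects, the mean $\bar P$ of this empirical law belongs to the model. The expected squared distance between the two is at most $\sum_d\min\{1/n,2\bar P(d)\}=O(\sqrt{\log n}/n)$. Theorem 1 therefore yields the exponents $\gamma_1$ and $\gamma_2$ in probability.

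With covariates we use the testing construction of Birgé (1984) and Le Cam (1986). Let $\mathcal G$ be an $n^{-2}$-net of $\Theta\times[\sigma_1,\sigma_2]$ with $O(n^{2k+4})$ points. For each two points $(\theta,\sigma),(\tilde\theta,\tilde\sigma)$ of $\mathcal G$ and each $i$, choose $\mu,\tilde\mu$, measurably in $z_i$, to minimize the Hellinger distance between
$$
P_i=P(\theta'z_i,\sigma,\mu)\quad\text{and}\quad\tilde P_i=P(\tilde\theta'z_i,\tilde\sigma,\tilde\mu).
$$
Call the minimum $H_i$. The two points are *separated* if $\sum_iH_i^2>(4k+10)\log n$. The first *beats* the second if $\prod_iP_i(R_i)>\prod_i\tilde P_i(R_i)$. The estimator $(\hat\theta,\hat\sigma)$ is a point of $\mathcal G$ that beats every point separated from it, or a fixed point of $\mathcal G$ if there is none.

The next assumption describes continuous covariates.

**Assumption 2.** There are $c,C>0$ such that, for all $\theta\in\Theta$, all unit vectors $e$ and all $0<y\le1/2$,
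$$
P\{\mathrm{dist}(\theta'z,\mathbb Z)\le y,\ |e'z|\ge c\}\ge cy,\qquad P\{\mathrm{dist}(\theta'z,\mathbb Z)\le y\}\le Cy .
$$

For example, it holds if $k=1$, $x^A-x^B$ is uniform on $[-1,1]$ and independent of $D$, and $1\le\beta\le2$ on $\Theta$. Indeed, $\theta'z$ is then an integer at two values of $x^A-x^B$ at least $1/2$ apart, and $e'z$ cannot be small at both.

**Theorem 2.** (Rates of convergence) Under Assumption 1 there is $C$ such that, for all $n\ge2$, all $(\theta,\sigma)$ and all group effects,
$$
E\|\hat\theta-\theta\|\le n^{-\gamma_1}e^{C\sqrt{\log n}},\qquad E|\hat\sigma-\sigma|\le n^{-\gamma_2}e^{C\sqrt{\log n}}.
$$
If Assumption 2 also holds, then $E\|\hat\theta-\theta\|\le n^{-\gamma_3}e^{C\sqrt{\log n}}$.

None of these exponents can be improved. In the next theorem the estimators may use all the data, and every supremum also runs over the conditional law of $\tau$ given the covariates and treatment, with i.i.d. pairs.

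**Theorem 3.** (Optimality) Let Assumption 1 hold and fix $\sigma\in(\sigma_1,\sigma_2]$. There is $C$ such that the following hold for all large $n$ and all estimators $\check\lambda,\check\sigma$.

(a) If $0$ is an interior point of $\Theta$, then
$$
\sup_{\theta\in\Theta}E_{\theta,\sigma}|\check\lambda-\lambda|\ge n^{-\gamma_1}e^{-C\sqrt{\log n}},\qquad
\sup_{0\le\sigma-\tilde\sigma\le1/\log n}E_{0,\tilde\sigma}|\check\sigma-\tilde\sigma|\ge n^{-\gamma_2}e^{-C\sqrt{\log n}} .
$$

(b) If $\Theta$ has an interior point and Assumption 2 holds, then
$$
\sup_{\theta\in\Theta}E_{\theta,\sigma}|\check\lambda-\lambda|\ge n^{-\gamma_3}e^{-C\sqrt{\log n}} .
$$

## 3 Numerical Illustration

The table evaluates (3).

| $\sigma$ | 1 | 1/2 | 1/3 | 1/4 | 1/8 |
|---|---|---|---|---|---|
| $\gamma_1$ (treatment effect) | 0.498 | 0.476 | 0.398 | 0.276 | 0.036 |
| $\gamma_2$ (error scale) | 0.494 | 0.416 | 0.247 | 0.118 | 0.009 |
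| $\gamma_3$ (continuous covariates) | 0.498 | 0.476 | 0.413 | 0.365 | 0.335 |

The loss in the exponent is negligible for finely recorded data, such as the blood lead levels in Wang *et al.* (2017). It becomes substantial when a class is three or more error standard deviations wide. This can happen with close matching, because $\sigma$ measures only the variation within pairs.

The value of $\gamma_1$ has a simple explanation. Cancelling $N$ terms of (4) takes about $N$ cells of the law of $R$, and so uses cells out to $|R|\approx N/2$. The remaining bias is about $e^{-aN^2}$, and the rare outer cells raise the standard error to about $n^{-1/2}e^{bN^2/4}$. Equating the two gives $\gamma_1$.

## 4 Conclusion

Using every cut-off in the matched pairs probit model makes assumptions on the group effects unnecessary for consistency. It does not give the root-$n$ rate available with logistic errors, and (3) gives the exact loss in the exponent. Continuous covariates always reduce that loss, and they always allow a rate faster than the cube-root rate. The factor $e^{O(\sqrt{\log n})}$, and the rates for matched sets of three or more subjects, are left open.

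## Appendix. Proofs

Constants $c,C>0$ may change from line to line. They depend only on the parameter ranges, the design and the fixed integer $q$ below. The symbol $e^{O(N)}$ denotes a number between $e^{-CN}$ and $e^{CN}$.

Let $\varphi(x)\propto e^{-2bx^2}$ be the $N(0,v)$ density. For bounded $y$ and fixed $j$, the bounds on $g$ give
$$
|\varphi^{(j)}(x+y)|\le e^{C(1+|x|)}\varphi(x),\quad J'(x+y)=e^{O(1+|x|)}\varphi(x),\quad P(R=d)=e^{O(1+|d|)}\varphi(d). \tag{6}
$$
The last bound holds because $R=d$ means that $\Delta$ lies in a subinterval of $[d-1,d+1]$ of length $2U$ or $2-2U$.

For $L\ge1$ and $r\ge0$, let $V(L,r)$ be the span of
$$
S_l(x)=\int_0^1\varphi(x-u)\sin(\pi lu)\,du\quad(1\le l\le L),\qquad \varphi^{(j)}(x),\ \varphi^{(j)}(x-1)\quad(0\le j<r).
$$
A sine polynomial $T(u)=\sum_{l\le L}c_l\sin(\pi lu)$ is $\sin(\pi u)$ times a polynomial of degree less than $L$ in $\cos(\pi u)$. It therefore has at most $L-1$ sign changes in $(0,1)$.

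We say that a signed measure has at most $p$ sign changes if there are no Borel sets $A_1<\dots<A_{p+2}$ with alternately positive and negative masses. The first lemma is a form of the classical variation-diminishing property (Karlin, 1968).

**Lemma A1.** Let $\nu\ne0$ be a signed measure on a compact interval with at most $p$ sign changes. If $\hat\nu(x)=\int e^{xu}d\nu(u)$ vanishes at distinct real points $y_1,\dots,y_p$, then
$$
\hat\nu(x)=\alpha\prod_{i=1}^p(x-y_i)\int e^{xu}d\nu_0(u),
$$
where $\alpha\ne0$ and $\nu_0$ is a probability measure on the same interval. In particular, $\hat\nu$ has at most $p$ real zeros.

**Proof:** The case $p=0$ is clear. Otherwise, $W(u)=\int_{(-\infty,u]}e^{y_1s}d\nu(s)$ vanishes outside the interval, and integration by parts gives
$$
\hat\nu(x)=-(x-y_1)\int e^{xu}e^{-y_1u}W(u)\,du .
$$
If $W$ had alternating signs at $p+1$ points, it would have $p+2$ alternating increments, which is impossible. So $W$ has at most $p-1$ sign changes, and induction applies. ∎

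**Lemma A2.** Let $M=L+2r$ and let $x_0,\dots,x_M$ be distinct. There are weights $w_j=\omega_j/\prod_{i\ne j}(x_j-x_i)$, with $\omega_j>0$ and $|\log(\omega_j/\omega_{j'})|\le|x_j-x_{j'}|/v$, such that
$$
\sum_jw_jF(x_j)/\varphi(x_j)=0\quad\text{for all }F\in V(L,r).
$$

**Proof:** First replace the derivatives in $V(L,r)$ by $\varphi(x+j\zeta)$ and $\varphi(x-1-j\zeta)$ for $0\le j<r$, where $\zeta>0$. There are $M$ linear constraints, so a nonzero solution $w$ exists. Define $\omega_j$ by the stated formula.

Fix $j\ne j'$. The modified space contains a function $F=\varphi*\nu$ that vanishes at the other $M-1$ points, where $\nu\ne0$ consists of a sine polynomial on $[0,1]$ and $2r$ atoms outside $(0,1)$. This measure has at most $M-1$ sign changes, and
$$
F(x)/\varphi(x)=\int e^{xu/v}e^{-u^2/(2v)}d\nu(u). \tag{7}
$$
By Lemma A1, this is a nonzero multiple of $Q(x)\prod_{i\ne j,j'}(x-x_i)$, where $Q>0$ and $|(\log Q)'|\le(1+r\zeta)/v$. The constraint for $F$ reads $\omega_jQ(x_j)=\omega_{j'}Q(x_{j'})$.

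Thus the $\omega_j$ are all nonzero, have one sign, and satisfy the bound with an extra factor $1+r\zeta$. Normalize $\omega_0=1$ and let $\zeta\to0$ along a subsequence on which $\omega$ converges. Divided differences converge to derivatives, so the limit satisfies the original constraints. ∎

**Lemma A3.** Let $r\in\{0,1\}$, let $M=L+2r$, and let $x_1,\dots,x_M\in[-4M,4M]$ be distinct. Any values at these points are taken by exactly one $F\in V(L,r)$. Its coefficients $c_l$ on the $S_l$ satisfy
$$
\sum_l|c_l|\le(CM)^M\sum_j\frac{|F(x_j)|}{\varphi(x_j)\prod_{i\ne j}|x_j-x_i|}.
$$

**Proof:** Write $F=\varphi*\nu$, where $\nu$ consists of $T=\sum_lc_l\sin(\pi lu)$ and, if $r=1$, atoms at 0 and 1. By (7) and Lemma A1, $F$ has at most $M-1$ zeros if $\nu\ne0$. This gives existence and uniqueness.

By linearity we may suppose that $F(x_j)=\varphi(x_j)$ and $F(x_i)=0$ for $i\ne j$. Then $\nu$ has $M-1$ sign changes, so
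$$
T(u)=\alpha\sin(\pi u)\prod_{p=1}^{L-1}(\cos\pi u-\cos\pi u_p),\qquad u_p\in(0,1),
$$
and $\sum_l|c_l|\le2^{L}|\alpha|$.

Let $\mathcal U$ consist of the $u_p$, together with 0 and 1 if $r=1$. It has $M-1$ points, so some nonzero $B(u)=\sum_ib_ie^{x_iu/v}$ vanishes on $\mathcal U$. By Lemma A1 we may normalize it so that
$$
B(u)=\prod_{y\in\mathcal U}(u-y)\int e^{u\xi}d\nu_0(\xi),
$$
with $\nu_0$ a probability measure on $[-4M/v,4M/v]$. By (7),
$$
b_j=\sum_ib_iF(x_i)/\varphi(x_i)=\int_0^1B(u)T(u)e^{-u^2/(2v)}du .
$$
The integrand has constant sign. The integrals over $[0,1]$ of $\log|u-y|$ and $\log|\cos\pi u-\cos\pi y|$ are bounded below uniformly in $y\in[0,1]$. Jensen's inequality therefore gives $|b_j|\ge|\alpha|e^{-CM}$.

On the other hand, $|B|\le e^{CM}$ on the complex unit circle, so $|B^{(p)}(0)|\le M^pe^{CM}$ for $p\le M$. Applying the operator $\prod_{i\ne j}(v\,d/du-x_i)$ to $B$ at $u=0$ gives $|b_j|\prod_{i\ne j}|x_j-x_i|\le(CM)^M$. The two bounds on $b_j$ prove the lemma. ∎

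We now fix the points to which these lemmas will be applied. Let $h=\mathrm{dist}(\delta,\mathbb Z)$. Write the set $2\mathbb Z+\delta$ as $x_j^+=x_0^++2j$ with $|x_0^+|\le1$. Write $2\mathbb Z-\delta$ as $x_j^-=x_j^+\pm2h$, with the same sign for all $j$. For $h>0$, $K_1\ge K_2\ge0$ and $N=K_1+K_2\ge1$, put
$$
\mathcal X=\{x_j^+:|2j|\le K_1\}\cup\{x_j^-:|2j|\le K_2\}.
$$
The size of $\mathcal X$ differs from $N$ by at most 2. Call $x_j^\pm$ *paired* if $|2j|\le K_2$. Points with indices $j\ne j'$ are at a distance between $|j-j'|$ and $2N+4$. By Stirling's formula,
$$
\prod_{y\in\mathcal X\setminus\{x\}}|x-y|=\begin{cases}hN^Ne^{O(N)},&x\text{ paired},\\ N^Ne^{O(N)},&x\text{ unpaired}.\end{cases} \tag{8}
$$
For every $h\ge0$, the second estimate also holds for the set $\mathcal X^+=\{x_j^+:|2j|\le N\}$.

In the next two lemmas, $t=|\delta-\tilde\delta|$, $\eta=|v-\tilde v|$, and $H$ is the Hellinger distance between $P=P(\delta,\sigma,\mu)$ and $\tilde P=P(\tilde\delta,\tilde\sigma,\tilde\mu)$. For $x=x_j^\pm$ put $\tilde x=x\pm(\tilde\delta-\delta)$. By (5), $J(x)$ and $\tilde J(\tilde x)$ are the probabilities of the same event under $P$ and $\tilde P$.

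**Lemma A4.** Fix an integer $q\ge1$. If $N$ is large enough and $\eta N^2\le1$, then
$$
t\le e^{CN}\Big\{h\big(e^{-aN^2}+\eta^{q+1}\big)+He^{bK_2^2}+I(K_1>K_2)\,h\big(t+He^{bK_1^2}\big)\Big\}, \tag{9}
$$
$$
\eta\le e^{CN}\big\{t+\eta^2+e^{-aN^2}+He^{bN^2}\big\}. \tag{10}
$$

**Proof:** Let $L=N+O(1)$. Truncate the series (4) for $g$ and $\tilde g$ after $l=L$, obtaining $g_L$ and $\tilde g_L$. Write $J[g,v]$ for the function in (5).

Integration by parts shows that $J[\cos(\pi l\,\cdot),v]=S_l/(\pi l)$. Hence $J[g_L-\tilde g_L,v]\in V(L,0)$. The heat equation $\partial_vJ=\frac12\partial_x^2J$ gives
$$
\partial_vJ[\tilde g_L,v](x)=\tfrac12\Big\{\tilde g_L(0)\varphi(x)-\tilde g_L(1)\varphi(x-1)+\int_0^1\varphi(x-u)\tilde g_L'(u)\,du\Big\}\in V(L,1). \tag{11}
$$
Two more integrations by parts show that $\partial_x^2$ maps $V(L,r)$ into $V(L,r+2)$. Expanding $J[\tilde g_L,\tilde v]$ to order $q$ in its second argument around $v$, we obtain
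$$
J-\tilde J=F+\psi\varphi,\qquad F\in V(L,2q-1),\qquad |\psi|+|\psi'|\le e^{CN}\big(e^{-aN^2}+\eta^{q+1}\big) \tag{12}
$$
on $|x|\le N+2$. The remainder bound follows from (6). Here the condition $\eta N^2\le1$ ensures that replacing $v$ by any value between $v$ and $\tilde v$ changes $\varphi(x)$ and $e^{-aL^2}$ by bounded factors.

For any event $A$, $|P(A)-\tilde P(A)|\le H\{P(A)^{1/2}+\tilde P(A)^{1/2}\}$. Apply this to the event in (5) if $x\le0$, and to its complement if $x>0$. Apply the mean value theorem to $\tilde J(\tilde x)-\tilde J(x)$. For $x=x_j^\pm$ with $|x|\le N+2$, (6) then gives
$$
\frac{J(x)-\tilde J(x)}{\varphi(x)}=\pm(\tilde\delta-\delta)e^{O(N)}+r_x,\qquad|r_x|\le He^{CN+bx^2}. \tag{13}
$$

To prove (9), we may assume $h>0$ by continuity. Apply Lemma A2 to $\mathcal X$ with $r=2q-1$ and $L=|\mathcal X|-1-2r$. By (8), the weights can be scaled so that $|w_x|=e^{O(N)}$ at paired points and $|w_x|=he^{O(N)}$ at unpaired points.

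The two points $x,x'$ of a pair are $2h$ apart, and every other point is at distance at least 1 from both. The formula for the weights gives $w_{x'}=-w_xe^{O(Nh)}$, so $|w_x+w_{x'}|\le he^{CN}$. Summing pair by pair and using (12),
$$
\Big|\sum_{x\in\mathcal X}w_x\frac{J(x)-\tilde J(x)}{\varphi(x)}\Big|=\Big|\sum_{x\in\mathcal X}w_x\psi(x)\Big|\le he^{CN}\big(e^{-aN^2}+\eta^{q+1}\big).
$$
Now insert (13) on the left. The paired points are consecutive in $\mathcal X$, and along them both the sign of $w_x$ and the type $\pm$ alternate. Their first terms in (13) therefore add without cancellation, to at least $te^{-CN}$ in absolute value. Their terms $r_x$ contribute at most $He^{CN+bK_2^2}$. The unpaired points contribute at most $he^{CN}(t+He^{bK_1^2})$. This proves (9).

To prove (10), use $\mathcal X^+$ with $q=1$ and $L=|\mathcal X^+|-2$. Let $Q$ denote the expression in braces in (10). By (12) and (13), $|F|/\varphi\le e^{CN}Q$ on $\mathcal X^+$. By Lemma A3 and (8), $\sum_l|c_l|\le e^{CN}Q$. Evaluating $F$ at $x_0^+$ and $x_1^+$ gives the same bound for the coefficients of $\varphi(x)$ and $\varphi(x-1)$. By (11), the first of these has absolute value $\eta\,\tilde g_L(0)/2$, which is at least $c\eta$ for large $N$. ∎

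**Proof of Theorem 1:** Since $g$ is bounded below, (5) gives
$$
\log P(R>2j)=-(2j-\delta)^2/(2v)+O(\log j)\quad\text{as }j\to\infty .
$$
So the law of $R$ determines $v$ and $\delta$. The laws $\mu$ on the circle form a weakly compact set, and $P(\delta,\sigma,\mu)$ is continuous in its arguments. Hence $H$ is bounded away from zero whenever $s=t+\eta$ is.

For small $s>0$, choose $N$ by $aN^2=2\log(1/s)$. Use (9) with $q=1$ and $K_1=K_2$, together with (10). This gives $s\le e^{CN}(s^2+Hs^{-2\rho})$. Since $e^{CN}=s^{-o(1)}$, we get $H\ge s^{2+2\rho}$ for small $s$. We can therefore fix $q$ so that, in all cases,
$$
\eta^{q+1}\le CH. \tag{14}
$$

Inequalities (9), (10) and (14) remain true if $H$ is only an upper bound for the distance. We may assume that $H$ is small. By (14), $\eta N^2\le1$ and $e^{CN}\eta\le1/2$ whenever $N=O(\sqrt{\log(1/H)})$.

With $K_1=K_2$, (9) and (14) give $t\le e^{CN}(e^{-aN^2}+He^{bN^2/4})$. The choice $(a+b/4)N^2=\log(1/H)$ proves the first inequality. In (10), take $(a+b)N^2=\log(1/H)$, absorb the term $\eta^2$, and insert the bound for $t$. Since $\gamma_1>\gamma_2$, this proves the second inequality. ∎

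For the exponent $\gamma_3$ we need the quadratic form
$$
a(K_1+K_2)^2+b(K_1^2-K_2^2)\le\Lambda(K_1^2+K_2^2),\qquad\Lambda=a+\sqrt{a^2+b^2}. \tag{15}
$$
Here $\Lambda$ is its largest eigenvalue, and equality holds when $K_2/K_1=\sqrt{1+\rho^2}-\rho\in(0,1)$. Note that $\gamma_3=1/(2+b/\Lambda)$.

**Proof of Theorem 2:** Condition on all covariates, treatments and group effects. Moving the parameter to the nearest point of $\mathcal G$ changes the law of the sample by $O(1/n)$ in total variation, and changes the claimed bounds by bounded factors. So we may assume $(\theta,\sigma)\in\mathcal G$.

Take another grid point, and let $P_i^0$ be the true conditional law of $R_i$. The model is convex in $\mu$, so the affinity $\sum_d[\{(1-y)P_i(d)+yP_i^0(d)\}\tilde P_i(d)]^{1/2}$ is maximal over $y\in[0,1]$ at $y=0$. Its right derivative there, computed by monotone convergence, is therefore nonpositive. This gives
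$$
\sum_dP_i^0(d)\{\tilde P_i(d)/P_i(d)\}^{1/2}\le1-H_i^2/2 .
$$
By Markov's inequality, the true point fails to beat a given separated point with probability at most $n^{-2k-5}$. With probability $1-O(1/n)$ it beats all of them. In that case the estimator is not separated from it, so for these two points
$$
\sum_iH_i^2\le(4k+10)\log n. \tag{16}
$$

By Assumption 1, $P(|e'z|\ge c)\ge c$ for all unit vectors $e$. Apply Chernoff's bound and a union bound over the directions joining grid points. With probability $1-O(1/n)$, at least $cn/2$ indices satisfy $|(\hat\theta-\theta)'z_i|\ge c\|\hat\theta-\theta\|$. By (16), one of them has $H_i^2\le C(\log n)/n$. Theorem 1, applied to this index, gives the first two bounds. The exceptional events add $O(1/n)$ to the risks.

Now let Assumption 2 hold. Choose $K_1>K_2$ with equality in (15) and with $(2\Lambda+b)(K_1^2+K_2^2)=\log(n/\log^2n)$. Put
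$$
h_*=e^{-b(K_1^2-K_2^2)},\qquad t_*=h_*e^{-aN^2},\qquad H_*=t_*e^{-bK_2^2}.
$$
Then $t_*=(\log^2n/n)^{\gamma_3}$ and $nh_*H_*^2=\log^2n$. Both $h_*$ and $H_*$ are at most $n^{-c}$ for large $n$.

By Assumption 2 and the same union bound, with probability $1-O(1/n)$ at least $cnh_*/2$ indices satisfy both
$$
\mathrm{dist}(\theta'z_i,\mathbb Z)\le h_*\quad\text{and}\quad|(\hat\theta-\theta)'z_i|\ge c\|\hat\theta-\theta\| .
$$
By (16), one of them has $H_i\le H_*$ when $n$ is large. For this index, (9) and (14) give $t\le e^{CN}(t_*+h_*t)$. Since $N=O(\sqrt{\log n})$, the last term can be absorbed. Hence $\|\hat\theta-\theta\|\le t_*e^{C\sqrt{\log n}}$. ∎

**Lemma A5.** Let $\tilde\mu$ be uniform and $N\ge1$. There is $C_0$ with the following properties.

(a) If $\tilde\sigma=\sigma$, $h>0$ and $t\le he^{-aN^2-C_0N}$, then some $\mu$ gives
$$
H^2\le t^2e^{CN}\big(e^{-2bK_2^2}+h^{-2}e^{-2bK_1^2}\big).
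$$

(b) If $\delta=\tilde\delta=0$ and $0<v-\tilde v=\eta\le e^{-aN^2-C_0N}$, then some $\mu$ gives $H^2\le\eta^2e^{CN-2bN^2}$.

**Proof:** Let $J_0=J[1,v]$. In case (a), (6) gives $|\tilde J(\tilde x)-J_0(x)|\le te^{C(1+|x|)}\varphi(x)$ at every $x=x_j^\pm$. By Lemma A3 and (8), there is $F=\sum_{l\le L}c_lS_l$, with $L=|\mathcal X|$, such that
$$
F(x)=\tilde J(\tilde x)-J_0(x)\ \text{ on }\mathcal X,\qquad\sum_l|c_l|\le e^{CN}t/h .
$$
Let $\mu$ have density
$$
1+\sum_{l\le L}\pi l\,c_le^{al^2}\cos(2\pi lm),\qquad0\le m<1 .
$$
This is nonnegative if $C_0$ is large. By (4), $g=1+\sum_l\pi lc_l\cos(\pi lu)$, so $J=J_0+F$.

Consider the discrepancy $J(x)-\tilde J(\tilde x)$. It vanishes on $\mathcal X$. At points with $|2j|>K_1$, its absolute value is at most $(t/h)e^{CN+C|x|}\varphi(x)$. At $x=x_j^-$ with $K_2<|2j|\le K_1$, it is at most $te^{CN}\varphi(x)$. To see this, note that $F(x_j^+)$ obeys this bound by interpolation, that $|x_j^--x_j^+|=2h$, and that $|F'|\le(t/h)e^{CN}\varphi(x)$ between the two points.

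By (5), each $|P(d)-\tilde P(d)|$ is at most the sum of two absolute discrepancies at points with $|x|=|d|+O(1)$. The inequality $H^2\le\sum_d\{P(d)-\tilde P(d)\}^2/P(d)$ and (6) now prove (a).

In case (b), both sets of points equal $2\mathbb Z$. Since $\tilde v<v$, we have $|\tilde J(x)-J_0(x)|\le\eta e^{C(1+|x|)}\varphi(x)$. Interpolate on $\mathcal X^+$, so that $\sum_l|c_l|\le e^{CN}\eta$, and define $\mu$ as before. The discrepancy vanishes for $|x|\le N$ and is at most $\eta e^{CN+C|x|}\varphi(x)$ in absolute value elsewhere. The same summation proves (b). ∎

**Proof of Theorem 3:** We use the two-point method (Le Cam, 1986). We first show that the levels $Y_i^B$ can be made uninformative. Under either hypothesis let $m=m^0+W$. Here $m^0\in[0,1)$ has a prescribed law $\mu$ given $z$, and $W$ is independent and uniform on $\{1,\dots,n^2\}$. This specifies the law of $\tau$.

Then $R$ and $Y^B-W$ do not depend on $W$, and $E|Y^B-W|\le C$. Replacing $Y^B$ by $W$ therefore changes the law of one observation by at most $C/n^2$ in total variation. Hence the two laws of the whole sample are at total variation distance at most
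$$
C/n+(nEH^2)^{1/2},
$$
where $H$ is the distance between the two laws of $R$ given $z$. If $nEH^2\le1/4$, every estimator has, under one of the hypotheses, a risk of at least a constant times the difference between the parameters.

(a) Fix a small non-integer $\lambda_0$. Compare $\theta=(0',\lambda_0)'$ with $\tilde\theta=(0',\lambda_0+t)'$, so that $h$ is a positive constant. Apply Lemma A5(a) with $K_1=K_2$ and $t=he^{-aN^2-C_0N}$. It gives $H^2\le\exp\{-(2a+b/2)N^2+CN\}$. Take $N=\{\log n/(2a+b/2)\}^{1/2}+C_1$ with $C_1$ large. Then $nH^2\le1/4$ and $t\ge n^{-\gamma_1}e^{-C\sqrt{\log n}}$.

For the scale, take $\theta=\tilde\theta=0$ and $\eta=e^{-aN^2-C_0N}$ in Lemma A5(b). With $N=\{\log n/(2a+2b)\}^{1/2}+C_1$ we get $nH^2\le1/4$ and $\eta=n^{-\gamma_2}e^{O(\sqrt{\log n})}$.

(b) Let $\theta$ be an interior point of $\Theta$. Obtain $\tilde\theta$ by increasing $\lambda$ by $t=t_*e^{-C_1\sqrt{\log n}}$, where now $t_*=n^{-\gamma_3}$. Then $|\delta-\tilde\delta|=t$ for every $z$. Take $\tilde\mu$ uniform, and choose $\mu$ according to $h=\mathrm{dist}(\theta'z,\mathbb Z)$.

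If $h\le t_*^{\rho/(1+\rho)}$, take $\mu$ uniform. Since $R$ is a function of $(\Delta,U)$, we have $H^2\le Ct^2$. By Assumption 2 and the inequality $\rho/(1+\rho)\ge b/\Lambda$, these values of $z$ contribute at most $Ct^2t_*^{b/\Lambda}$ to $EH^2$.

For larger $h$, define $K_1$ and $K_2$ by
$$
a(K_1+K_2)^2=\log(h/t_*),\qquad b(K_1^2-K_2^2)=\log(1/h),\qquad K_1+K_2>0.
$$
The restriction on $h$ ensures that $K_1\ge K_2\ge0$ and that $N$ is of exact order $\sqrt{\log n}$. For large $C_1$, Lemma A5(a) applies, and its two terms are equal. By (15), $\log(1/t_*)\le\Lambda(K_1^2+K_2^2)$. Hence
$$
H^2\le t^2e^{CN}h^{-1}e^{-b(K_1^2+K_2^2)}\le t^2e^{CN}h^{-1}t_*^{b/\Lambda}.
$$
Assumption 2 gives $E\{h^{-1}I(h>t_*)\}\le C\log n$. Since $t_*^{2+b/\Lambda}=1/n$, the two ranges of $h$ together give
$$
nEH^2\le e^{(C-2C_1)\sqrt{\log n}},
$$
where $C$ does not depend on $C_1$. This is at most $1/4$ for large $C_1$, which completes the proof. ∎
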